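\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{example}[definition]{Example}

\DeclareMathOperator{\hd}{HD}
\DeclareMathOperator{\pr}{Pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Error Exponents for the Halfspace Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Halfspace depth measures how central a point is in a data set or a distribution, and a deepest point is called a halfspace median. Burr and Fabrizio's uniform bound for sample depth has two consequences for the median of $n$ observations. Up to polynomial factors, the maximal sample depth errs by more than $\eps$ with probability at most $e^{-2n\eps^2}$, and the true depth of the sample median falls more than $\eps$ below the maximum with probability at most $e^{-n\eps^2/2}$. We study how far the exponents $2$ and $1/2$ can be improved in a fixed dimension $d\geq2$, when $\eps$ is small and $n\eps^2$ is large. Under the hypotheses of that bound, neither can be improved: mixtures of two normal distributions come arbitrarily close to both. For elliptically symmetric densities with bounded one-dimensional marginal densities, however, the first exponent is exactly $18$ for every $d\geq 2$. The second is an explicit constant $2.3085\ldots$ in the plane and lies between $1.47$ and $2.68$ in higher dimensions. The value $18$ comes from a sharp geometric inequality: two independent copies of a random unit vector with mean zero make an average angle of at least $80^\circ$.
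\end{abstract}
\maketitle

\section{Introduction}
A data depth function orders the points of $\R^d$ from the center of a data set outward, and so provides a substitute for the median in dimensions greater than one. The best known such function is halfspace depth, which goes back to Hodges \cite{Hodges} and Tukey \cite{Tukey}. Its deepest point is a standard robust estimate of location, see \cite{DG}. We begin with the definitions.

\begin{definition}
Let $X$ be an $\R^d$-valued random variable with distribution $P$. Let $X^{(n)}=(X_1,\ldots,X_n)$ consist of independent copies of $X$, and let $P_n$ be its empirical distribution. The {\em halfspace depths} of $q\in\R^d$ are
$$
\hd(q;X)=\inf_{H\ni q}P(H)\qquad\text{and}\qquad\hd(q;X^{(n)})=\min_{H\ni q}P_n(H),
$$
where $H$ ranges over closed halfspaces. A {\em sample halfspace median} $\hat\mu_n$ is any measurable choice of a maximizer of $\hd(\cdot\,;X^{(n)})$. We consider two errors:
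$$
A_n=\Big|\max_q\hd(q;X)-\hd(\hat\mu_n;X^{(n)})\Big|\qquad\text{and}\qquad B_n=\max_q\hd(q;X)-\hd(\hat\mu_n;X).
$$
\end{definition}

Thus $A_n$ is the error in the maximal depth, and $B_n$ is the error in the position of the median, measured by depth. If $\Delta_n=\sup_q|\hd(q;X)-\hd(q;X^{(n)})|$, then $A_n\leq\Delta_n$ and $B_n\leq2\Delta_n$. In \cite{BF}, Burr and Fabrizio bound the tail of $\Delta_n$ under Lipschitz and decay conditions, and they name the halfspace median as an application. For fixed $\eps>0$ and large $n$, their theorem gives
\begin{equation}\label{eq:BF}
\pr(A_n>\eps)\leq Cn^{\frac32(d-1)}e^{-2n\eps^2}\qquad\text{and}\qquad\pr(B_n>\eps)\leq Cn^{\frac32(d-1)}e^{-\frac12n\eps^2}.
\end{equation}

For continuous distributions on the line, both exponents are wasteful. There $A_n\leq 1/(2n)$, and the correct exponent for $B_n$ is $2$. Our first result is that, from dimension two on, neither exponent can be increased.

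\begin{theorem}\label{thm:example}
Let $d\geq2$ and $\gamma>0$. There is a mixture $X$ of two centered nondegenerate normal distributions on $\R^d$, which satisfies the hypotheses of \cite{BF}, such that
$$
\pr(A_n>\eps\text{ and }B_n>2\eps)\geq e^{-(2+\gamma)n\eps^2}
$$
whenever $\eps$ is sufficiently small and $n\eps^2$ is sufficiently large.
\end{theorem}

The examples in \cite{BF} are elliptically symmetric. For these, a large improvement is possible, and we measure it as follows.

\begin{definition}
Random variables $Y_n$ {\em have exponent} $c$ if $\pr(Y_n>\eps)=e^{-(c+o(1))n\eps^2}$ as $\eps\to0$ and $n\eps^2\to\infty$, with the dimension and the distribution held fixed.
\end{definition}

This is both an upper and a lower bound. It includes the setting of \eqref{eq:BF}, where $\eps$ is fixed and $n\to\infty$, with an error in $c$ that tends to zero with $\eps$.

\begin{theorem}\label{thm:main}
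Let $d\geq2$, and let $X$ have an elliptically symmetric density on $\R^d$ whose one-dimensional marginal densities are bounded.
\begin{enumerate}
\item $A_n$ has exponent $18$.
\item $B_n$ has an exponent $c_d$ which depends only on $d$, and $1.47<c_d<2.68$.
\item In the plane,
$$
c_2=\frac\pi2\Big(\frac\pi2-b+(2\sin a+\sin b)\cos b\Big)=2.3085\ldots,
$$
where $(a,b)$ is the unique solution in $(0,0.3)\times(0,\pi/2)$ of
\begin{equation}\label{eq:ab}
3\cos b=2\cos a,\qquad \sin a+\sin b=(3a+b)\cos b.
\end{equation}
\end{enumerate}
\end{theorem}

Part (1) multiplies the first exponent in \eqref{eq:BF} by nine and shows that no further gain is possible. It rests on a sharp inequality for the mean angle between random unit vectors, Theorem \ref{thm:angle}. Part (3) shows that the local Bahadur efficiency of the halfspace median at the bivariate normal distribution is $0.7348\ldots$. We do not determine $c_d$ exactly for $d\geq3$.

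Section \ref{sec:background} fixes notation and reviews earlier estimates, and Section \ref{sec:tools} collects the tools that we need. Theorem \ref{thm:main} is proved in Section \ref{sec:main}. Section \ref{sec:examples} contains the construction for Theorem \ref{thm:example} and the application to normal data, and Section \ref{sec:conclusion} lists the questions that remain.

\section{Background on the Halfspace Median and its Convergence}\label{sec:background}
We first express depth through one-dimensional projections. We then describe what is known about $A_n$ and $B_n$.

\subsection{Depth and Projections}
For $u\in S^{d-1}$, let $H_{u,t}=\{x:\ip ux\leq t\}$ and $F_u(t)=P(H_{u,t})$. Only halfspaces with $q$ on the boundary matter in the definition of depth, so
\begin{equation}\label{eq:projection}
\hd(q;X)=\inf_{u}F_u(\ip uq)\qquad\text{and}\qquad\hd(q;X^{(n)})=\min_uP_n(H_{u,\ip uq}).
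\end{equation}
There are three hypotheses in \cite{BF}. The function $F_u(t)$ is Lipschitz in $t$, uniformly in $u$; it is Lipschitz in $u$, uniformly in $t$; and $\pr(|X|>R)=O(R^{3d-5}e^{-\lambda R^2/2})$ for some $\lambda>0$.

An elliptically symmetric density is the image of a rotation invariant density under an invertible affine map. Since depth is affine invariant, it is enough to prove Theorem \ref{thm:main} for rotation invariant densities.

\subsection{Prior Convergence Estimates}
Donoho and Gasko \cite{DG} prove that $\Delta_n\to0$ almost surely. The bounds of Talagrand \cite{Talagrand} for Vapnik-\v{C}ervonenkis classes apply to $\Delta_n$ for every distribution. They change the polynomial factors in \eqref{eq:BF}, but give the same two exponents. Deviation bounds for the halfspace median that track the dimension appear in \cite{CGR} and \cite{MS}, without sharp constants. Minsker and Yao \cite{MY} treat a Hodges-Lehmann modification of the median, and their deviation bound is asymptotically twice the one for a Gaussian mean.

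The limit law of the halfspace median is due to Nolan \cite{Nolan}, Bai and He \cite{BH}, and Mass\'e \cite{Masse}. It is the law of the solution of a max-min problem for a Gaussian process on the sphere. The local approximation in Section \ref{sec:transfer} is theirs, used here on the scale of moderate deviations. Our contribution lies in the extremal problems to which it leads. We know of no earlier evaluation of the exponents in Theorem \ref{thm:main}.

\section{Additional Tools}\label{sec:tools}
Throughout, $\|f\|$ is the norm of $f$ in $L^2(P)$, and $\E f$ means $\E f(X)$. In probability estimates, $o(1)$ refers to the limit $\eps\to0$, $n\eps^2\to\infty$.

\subsection{Moderate Deviations}
For $f\in L^2(P)$ with $\E f=0$ and for $\eta>0$, let $\mathcal{E}(f,\eta)$ be the event that
$$
\big|P_n(H)-P(H)-\eps\,\E[f\mathbf 1_H]\big|\leq\eta\eps\qquad\text{for every closed halfspace }H.
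$$
The indicators of halfspaces form a bounded Donsker class, so they satisfy Wu's moderate deviation principle. Its two bounds give the following.

\begin{lemma}[\cite{Wu}]\label{lem:mdp}
Fix $\eta>0$ and $c>0$.
\begin{enumerate}
\item With probability at least $1-e^{-(c-o(1))n\eps^2}$, the event $\mathcal E(f,\eta)$ holds for some $f$ with $\E f=0$ and $\frac12\|f\|^2\leq c$.
\item For each fixed $f\in L^2(P)$ with $\E f=0$, we have $\pr(\mathcal E(f,\eta))\geq e^{-(\frac12\|f\|^2+o(1))n\eps^2}$.
\end{enumerate}
\end{lemma}

\subsection{Regularity at the Center}
\begin{definition}
We call $X$ {\em regular} if it has a density that is symmetric about the origin and there is a continuous function $\rho>0$ on $S^{d-1}$ such that $F_u(t)=\frac12+\rho(u)t+o(t)$ as $t\to0$, uniformly in $u$.
\end{definition}

For regular $X$, the function $\rho$ is even and the maximal depth is $\frac12$.

\begin{lemma}\label{lem:regular}
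If $d\geq2$ and $X$ has a rotation invariant density with bounded one-dimensional marginal densities, then $X$ is regular and $\rho$ is constant.
\end{lemma}
\begin{proof}
Let $U$ be uniform on $S^{d-1}$ and $\Gamma(x)=\pr(0<U_1\leq x)$. For $t>0$, we have $F_u(t)-\frac12=\E\,\Gamma(t/|X|)$. The ratio $\Gamma(x)/x$ is bounded and has a positive limit at $0$. Since $F_u$ is Lipschitz, Fatou's lemma gives $\E|X|^{-1}<\infty$. Dominated convergence now gives the claim.
\end{proof}

\subsection{The Hemispherical Transform}
\begin{notation}
Let $s_u(x)=\sgn\ip ux$, and let $s_w=\int s_u\,dw(u)$ for a probability measure $w$ on $S^{d-1}$. We call $w$ {\em balanced} if $\int u\,dw(u)=0$. For regular $X$ and $f\in L^2(P)$, put
$$
Tf(u)=\tfrac12\E[fs_u],\qquad u\in S^{d-1}.
$$
\end{notation}

The function $Tf$ is odd, and $T$ annihilates constants. The map $u\mapsto s_u$ is continuous into $L^2(P)$. Hence, by weak compactness and the Arzel\`a-Ascoli theorem, $T$ maps closed balls of $L^2(P)$ onto compact subsets of $C(S^{d-1})$.

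Suppose that $X$ is rotation invariant. A uniformly random hyperplane through the origin separates $u$ and $v$ with probability $\angle(u,v)/\pi$, so
\begin{equation}\label{eq:sheppard}
\E[s_us_v]=1-\tfrac2\pi\angle(u,v)=\tfrac2\pi\arcsin\ip uv.
\end{equation}
Averaging $f$ over each ray from the origin and taking the odd part preserves $Tf$ and does not increase $\|f\|$. We may therefore regard $f$ as an odd function on the sphere, and then $T$ is the classical hemispherical transform. Its eigenvalue on harmonics of odd degree $k$ is nonzero and of order $k^{-d/2}$, which yields the following.

\begin{lemma}[\cite{Rubin}]\label{lem:rubin}
$T$ is an isomorphism from the odd functions in $L^2(S^{d-1})$ onto the odd functions in the Sobolev space $W^{d/2,2}(S^{d-1})$.
\end{lemma}

We also use the following inequality of Goemans and Williamson.

\begin{lemma}[\cite{GW}]\label{lem:gw}
For $0\leq\theta\leq\pi$, we have $\frac2\pi\theta\geq0.878\,(1-\cos\theta)$.
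\end{lemma}

\section{Main Result}\label{sec:main}
The bounds \eqref{eq:BF} count a large error on any one halfspace as a failure. However, an error on one halfspace can often be offset by a small move of the candidate median. To take this into account, we approximate the error, as a function of the direction, by the effect of such a move.

The proof has four steps. (1) We reduce both error probabilities to extremal problems about best uniform approximation. (2) We solve the problem for $A_n$ by means of an inequality for angles. (3) We show that $B_n$ has an exponent and bound it. (4) We solve the problem for $B_n$ in the plane.

\subsection{Reduction to Best Approximation}\label{sec:transfer}
Let $X$ be regular. For a continuous odd function $g$ on $S^{d-1}$ and $z\in\R^d$, put
$$
M(g,z)=\max_u\big(g(u)-\rho(u)\ip uz\big),\qquad m(g)=\min_zM(g,z),\qquad |z|_\rho=M(0,z).
$$
By oddness, $M(g,z)$ is the uniform norm of $g-\rho\ip\cdot z$, and $|\cdot|_\rho$ is a norm. Let $Z(g)$ be the set of minimizers $z$. It is nonempty, compact, and convex, and its elements satisfy $|z|_\rho\leq2\max g$. Both $m$ and $Z$ are positively homogeneous in $g$.

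\begin{proposition}\label{prop:transfer}
Let $X$ be regular and $c>0$.
\begin{enumerate}
\item If $m(Tf)<1$ whenever $\frac12\|f\|^2\leq c$, then $\pr(A_n>\eps)\leq e^{-(c-o(1))n\eps^2}$.
\item If $|z|_\rho<1$ whenever $\frac12\|f\|^2\leq c$ and $z\in Z(Tf)$, then $\pr(B_n>\eps)\leq e^{-(c-o(1))n\eps^2}$.
\item If $f\in L^2(P)$, $\alpha<m(Tf)$, and $\beta<|z|_\rho$ for all $z\in Z(Tf)$, then
$$
\pr(A_n>\alpha\eps\text{ and }B_n>\beta\eps)\geq e^{-(\frac12\|f\|^2+o(1))n\eps^2}.
$$
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $L>0$ and $0<\eta<1$, and suppose that $\mathcal E(f,\eta)$ holds, where $\E f=0$ and $\|f\|\leq L$. Then $B_n\leq2\Delta_n\leq2(L+1)\eps$. On the other hand, if $|q|>R\eps$ and $\eps$ is small, then the direction $u=-q/|q|$ shows that $\hd(q;X)\leq\frac12-\frac12R\eps\min\rho$. Thus there is an $R$, depending only on $L$ and $X$, such that the ball of radius $R$ contains $Z(Tf)$ and, for small $\eps$, the point $\hat z=\hat\mu_n/\eps$.

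Let $|z|\leq R$ and $H=H_{u,\eps\ip uz}$. By regularity, $P(H)=\frac12+\eps\rho(u)\ip uz+o(\eps)$. By the Cauchy-Schwarz inequality,
$$
\E[f\mathbf 1_H]=\E[f\mathbf 1_{H_{u,0}}]+O(\sqrt\eps)=-Tf(u)+O(\sqrt\eps).
$$
These estimates are uniform in $u$, $z$, and $f$. For small $\eps$, Equation \eqref{eq:projection} therefore gives
$$
\Big|\tfrac12-\hd(\eps z;X^{(n)})-\eps M(Tf,z)\Big|\leq2\eta\eps,\qquad\Big|\tfrac12-\hd(\eps z;X)-\eps|z|_\rho\Big|\leq\eta\eps.
$$
It follows that
\begin{equation}\label{eq:local}
|A_n/\eps-m(Tf)|\leq2\eta,\qquad M(Tf,\hat z)\leq m(Tf)+4\eta,\qquad\big|B_n/\eps-|\hat z|_\rho\big|\leq\eta.
\end{equation}

The set $K=\{Tf:\frac12\|f\|^2\leq c\}$ is compact, and $M$ and $m$ are continuous. In case (1), $\max_Km<1$, so \eqref{eq:local} excludes $A_n>\eps$ when $\eta$ is small. In case (2), if $\eta$ is small, then no $g\in K$ and $|z|\leq R$ satisfy both $M(g,z)\leq m(g)+4\eta$ and $|z|_\rho\geq1-\eta$. Indeed, a limit point of such pairs as $\eta\to0$ would contradict the hypothesis. So \eqref{eq:local} excludes $B_n>\eps$. Both claims now follow from Lemma \ref{lem:mdp}(1).

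In case (3), we may subtract the mean of $f$. For small $\eta$, the middle inequality in \eqref{eq:local} forces $\hat z$ to be close to $Z(Tf)$. Hence $\mathcal E(f,\eta)$ implies $A_n>\alpha\eps$ and $B_n>\beta\eps$, and Lemma \ref{lem:mdp}(2) applies.
\end{proof}

For the rest of this section, $X$ is as in Lemma \ref{lem:regular}, rescaled so that $\rho\equiv1$. Then $|z|_\rho=|z|$. The next lemma is the classical criterion for best uniform approximation, see \cite{Cheney}.

\begin{lemma}\label{lem:dual}
For every balanced $w$, we have $m(g)\geq\int g\,dw$. Moreover, $z\in Z(g)$ if and only if some balanced $w$ with finite support is carried by the set where $g-\ip\cdot z$ attains its maximum. For such a $w$, we have $m(g)=\int g\,dw$.
\end{lemma}
\begin{proof}
If $w$ is balanced, then $M(g,z')\geq\int g\,dw$ for all $z'$. Equality holds at $z'=z$ if $w$ is carried by the set in question. If this compact set carries no balanced measure with finite support, then its convex hull misses the origin, so it lies in an open hemisphere. A small move of $z$ toward the pole of this hemisphere decreases $M(g,z)$.
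\end{proof}

\subsection{The Mean Angle and the Maximal Depth}
By Lemma \ref{lem:dual} and Equation \eqref{eq:sheppard}, we need the smallest possible mean angle of a balanced measure. Lemma \ref{lem:gw} gives a lower bound of about $79^\circ$. To find the exact value, we bound the angle from below by a polynomial in its cosine, as in the linear programming method of \cite{DGS} and \cite{Yudin}. That method uses lower bounds on moments, whereas we need an upper bound. We obtain one by the argument behind Pearson's inequality between skewness and kurtosis.

\begin{lemma}\label{lem:moment}
Let $U$ and $V$ be independent with the same balanced distribution, and let $Y=\ip UV$. Then $\E Y^2+2\E Y^3\leq1$.
\end{lemma}
\begin{proof}
We pass to the span of the support and choose coordinates so that $\Sigma=\E[UU^{\mathsf T}]$ is diagonal, with entries $\lambda_k>0$. Note that $\tr\Sigma=1$. Let $Q_i$ be the symmetric matrix with entries $\E[U_iU_jU_k]$, indexed by $j$ and $k$. Then
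$$
\E Y^2=\tr\Sigma^2,\qquad\E Y^3=\sum_i\tr Q_i^2,\qquad\tr Q_i=\E U_i=0.
$$
The random variables $1$ and $U_k/\sqrt{\lambda_k}$ are orthonormal. We apply Bessel's inequality to each product $U_iU_j$ and sum over $i$ and $j$ to get
$$
1=\sum_{i,j}\E[U_i^2U_j^2]\geq\tr\Sigma^2+\sum_i\tr(Q_i\Sigma^{-1}Q_i).
$$
Let $Q$ be any symmetric matrix with trace zero, with eigenvalues $\mu_j$ and orthonormal eigenvectors $v_j$. Two applications of the Cauchy-Schwarz inequality give
$$
\tr(Q\Sigma^{-1}Q)=\sum_j\mu_j^2\ip{v_j}{\Sigma^{-1}v_j}\geq\sum_j\frac{\mu_j^2}{\ip{v_j}{\Sigma v_j}}\geq\Big(\sum_j|\mu_j|\Big)^2.
$$
Since $\sum_j\mu_j=0$, each $|\mu_k|$ is at most $\frac12\sum_j|\mu_j|$. Hence the right side is at least $2\sum_j\mu_j^2=2\tr Q^2$. Taking $Q=Q_i$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:cubic}
Let $r=\frac43-\frac{2\sqrt3}\pi=0.2306\ldots$. For $-1\leq y\leq1$,
$$
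\frac9{2\pi}\arccos y\geq2(1-y)+r(1+2y-y^2-2y^3),
$$
with equality only at $y=-\frac12$ and $y=1$.
\end{lemma}
\begin{proof}
Let $\psi$ be the left side minus the right side. Then $\psi(1)=\psi(-\frac12)=\psi'(-\frac12)=0$, and
$$
\psi''(y)=r(2+12y)-\frac{9}{2\pi}\cdot\frac{y}{(1-y^2)^{3/2}}.
$$
For $0\leq x<1$, the bound $(1-x^2)^{-3/2}\geq1+\frac32x^2$ gives $\psi''(-x)\geq0.46-1.35x+2.1x^3$. This is positive, because $0.23+0.23+2.1x^3\geq1.44x$ by the inequality of arithmetic and geometric means. Thus $\psi$ is strictly convex on $[-1,0]$. This proves the claim there and shows that $\psi(0)>0$ and $\psi'(0)>0$.

On $[0,1)$, the function $\psi''$ is concave, starts positive, and tends to $-\infty$. So $\psi'$ first increases from a positive value and then decreases. Hence $\psi$ first increases and then decreases strictly to $\psi(1)=0$.
\end{proof}

\begin{theorem}\label{thm:angle}
If $U$ and $V$ are independent and identically distributed unit vectors in $\R^d$ with mean zero, then
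$$
\E\,\angle(U,V)\geq\frac{4\pi}9.
$$
Equality holds if and only if $U$ is uniform on three equally spaced points of a great circle.
\end{theorem}
\begin{proof}
Put $y=Y$ in Lemma \ref{lem:cubic} and take expectations. Since $\E Y=0$, Lemma \ref{lem:moment} gives $\frac9{2\pi}\E\,\angle(U,V)\geq2$. Equality forces any two distinct points of the support to make an angle of $2\pi/3$. The only balanced measures with this property are the stated ones, and their mean angle is $\frac23\cdot\frac{2\pi}3$.
\end{proof}

By Equation \eqref{eq:sheppard}, Theorem \ref{thm:angle} says that
\begin{equation}\label{eq:third}
\|s_w\|\leq\tfrac13\qquad\text{for every balanced }w,
\end{equation}
with equality for three equally spaced points.

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
By Lemma \ref{lem:dual}, for every $f$ there is a balanced $w$ such that
$$
m(Tf)=\tfrac12\E[fs_w]\leq\tfrac16\|f\|.
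$$
So Proposition \ref{prop:transfer}(1) applies to every $c<18$. Conversely, let $w$ be uniform on three equally spaced points of a great circle, and let $f=18(1+\gamma)s_w$ with $\gamma>0$. Then $m(Tf)\geq\frac12\E[fs_w]=1+\gamma$ and $\frac12\|f\|^2=18(1+\gamma)^2$. Apply Proposition \ref{prop:transfer}(3) with $\alpha=1$ and $\beta=-1$, and let $\gamma\to0$.
\end{proof}

\subsection{The Exponent of the Median}
Define
\begin{equation}\label{eq:cd}
c_d=\min\big\{\tfrac12\|f\|^2: Z(Tf)\text{ contains a unit vector}\big\}.
\end{equation}
The set is nonempty, since linear functions are in the range of $T$, and the minimum exists by compactness. Because $f$ may be taken to be an odd function on the sphere, $c_d$ depends only on $d$.

Parts (2) and (3) of Proposition \ref{prop:transfer} do not match immediately, because $Z(Tf)$ may contain shorter vectors as well. We remove them by a small deformation of the sphere.

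\begin{proposition}\label{prop:exists}
$B_n$ has exponent $c_d$.
\end{proposition}
\begin{proof}
By homogeneity, Proposition \ref{prop:transfer}(2) applies to every $c<c_d$. For the lower bound, let $f$ be a minimizer in \eqref{eq:cd} that is an odd function on the sphere, and let $z\in Z(Tf)$ be a unit vector. It is enough to find $f_t\to f$ such that every element of $Z(Tf_t)$ has length at least $1-o(1)$ as $t\downarrow0$. We can then apply Proposition \ref{prop:transfer}(3) to $(1+\gamma)f_t$, with $\alpha=-1$ and $\beta=1$.

Let $h=Tf-\ip\cdot z$. If $h=0$, then $Z(Tf)=\{z\}$, and we take $f_t=f$. Otherwise, $m=\max h>0$, and Lemma \ref{lem:dual} gives a balanced measure with weights $w_i>0$ at finitely many points $u_i$ where $h(u_i)=m$. There are at least two such points, and no two are antipodal because $h$ is odd. Hence the tangent spaces $u_i^\perp$ together span $\R^d$. So there is a smooth tangent vector field $\xi$ with $\xi(-u)=-\xi(u)$ and $\sum_iw_i\xi(u_i)=z$.

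Let $\phi_t$ be the flow of $\xi$, and put $g_t=h\circ\phi_t^{-1}+\ip\cdot z$. This function is odd. A smooth flow acts strongly continuously on Sobolev spaces, so Lemma \ref{lem:rubin} gives $g_t=Tf_t$ with $f_t\to f$. Let $b_t=\sum_iw_i\phi_t(u_i)=tz+O(t^2)$. If $z'\in Z(g_t)$, then averaging over the points $\phi_t(u_i)$ gives
$$
m=M(g_t,z)\geq M(g_t,z')\geq m+\ip{b_t}{z-z'}.
$$
Thus $|z'|\geq\ip{b_t}z/|b_t|$, which tends to $1$.
\end{proof}

\begin{proposition}\label{prop:bounds}
For $d\geq2$, we have $c_d>1.47$. For $d\geq3$, we have $c_d\leq\frac{18\pi}{18+\pi}<2.68$.
\end{proposition}
\begin{proof}
Let $z\in Z(Tf)$ be a unit vector, and let $w$ be as in Lemma \ref{lem:dual}. Then $\int Tf\,dw=M(Tf,z)\geq Tf(-z)+1$, that is, $\frac12\E[f(s_w+s_z)]\geq1$. Since $w$ is balanced, Equation \eqref{eq:sheppard} and Lemma \ref{lem:gw} give $\E[s_ws_z]\leq0.122$. With \eqref{eq:third}, we get $\|s_w+s_z\|^2\leq\frac19+0.244+1<1.356$. Hence $\frac12\|f\|^2\geq2/1.356>1.47$.

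For the upper bound, we may assume that $X$ is a multiple of a standard normal vector $N$. Let $w$ be uniform on three equally spaced points $v_1,v_2,v_3$ of a great circle orthogonal to $e_1$, and let $f=\pi s_w+\sqrt{2\pi}N_1$. Then
$$
\tfrac12\|f\|^2=\pi\big(1+\tfrac\pi{18}\big),\qquad Tf(u)=G(u)+u_1,\qquad\text{where } G(u)=\tfrac13\sum_i\arcsin\ip u{v_i}.
$$
The cosine coefficients of $\theta\mapsto\arcsin(x\cos\theta)$ are nonnegative and nondecreasing in $x\in[0,1]$, since the Taylor coefficients of $\arcsin$ are nonnegative. Averaging over the $v_i$ retains the frequencies divisible by three. So, for fixed $|u_1|=y$, the function $G$ is largest when $u$ is a combination of $e_1$ and a nonnegative multiple of $v_1$. Its value there is
$$
\chi(y)=\frac13\Big(\arccos y-2\arcsin\frac{\sqrt{1-y^2}}2\Big),\qquad\text{and}\qquad\chi'(y)=-\frac{\sqrt{1-y^2}}{3+y^2+2y\sqrt{3+y^2}}.
$$
Thus $\chi$ is convex on $[0,1]$, with $\chi(0)=\frac\pi{18}$ and $\chi(1)=0$. It follows that $G(u)-\frac\pi{18}u_1\leq\frac\pi{18}$, with equality at each $v_i$. By Lemma \ref{lem:dual}, $(1+\frac\pi{18})e_1\in Z(Tf)$. Rescaling $f$ gives $c_d\leq\pi/(1+\frac\pi{18})$.
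\end{proof}

It remains to prove part (3) of Theorem \ref{thm:main}, which also supplies the upper bound in part (2) for $d=2$.

\subsection{The Median in the Plane}
Write $u=(\cos\theta,\sin\theta)$. For an odd function $f$ on the circle, $g=Tf$ satisfies $g'(\theta)=\frac1\pi f(\theta+\frac\pi2)$, so $\frac12\|f\|^2=\frac\pi2\int_0^\pi g'^2$. By rotation, we may take the unit vector in \eqref{eq:cd} to be $e_2$. Put $h=g-\sin$. Then $h$ ranges over the absolutely continuous functions with $h'\in L^2(0,\pi)$ and $h(\theta+\pi)=-h(\theta)$.

Suppose that $h\neq0$, and let $m=\max h$. We call the points where $h=m$ {\em upper contacts} and those where $h=-m$ {\em lower contacts}. A {\em block} is a maximal run of contacts of one kind that is not interrupted by a contact of the other kind. A {\em gap} is a component of the complement of the set of contacts. Upper and lower blocks alternate, and the shift by $\pi$ exchanges them, so the number of blocks modulo $\pi$ is finite and odd. It equals one exactly when the upper contacts lie in an open half-circle. We call $h$ {\em admissible} if $h=0$ or if there are at least three blocks modulo $\pi$. By Lemma \ref{lem:dual},
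$$
c_2=\frac\pi2\min_{h\text{ admissible}}J(h),\qquad\text{where }J(h)=\int_0^\pi(h'+\cos\theta)^2\,d\theta.
$$

\begin{lemma}\label{lem:candidate}
The system \eqref{eq:ab} has a unique solution in $(0,0.3)\times(0,\pi/2)$. There is an admissible $h_*$ with
$$
J(h_*)=\frac\pi2-b+(2\sin a+\sin b)\cos b=1.4696\ldots<\frac\pi2-\frac1{10}.
$$
\end{lemma}
\begin{proof}
Put $b=\arccos(\frac23\cos a)$. The derivative of $(3a+b)\cos b-\sin a-\sin b$ with respect to $a$ is $\cos a-(2a+\frac23b)\sin a$, which is positive on $[0,0.3]$. The function changes sign at $a=0.2032\ldots$, where $b=0.8593\ldots$.

Let $g_*$ satisfy $g_*(-\theta)=-g_*(\theta)$ and $g_*(\pi-\theta)=g_*(\theta)$, with derivative $2\cos b$ on $(0,a)$, $\cos b$ on $(a,b)$, and $\cos\theta$ on $(b,\pi/2)$. Then $h_*=g_*-\sin$ increases on $[0,a]$, decreases on $[a,b]$, and is constant on $[b,\pi-b]$. The second equation in \eqref{eq:ab} says that $h_*(b)=-h_*(a)$. So $\{-a\}$, $\{a\}$, and $[b,\pi-b]$ are three blocks. Finally,
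$$
J(h_*)=2(3a+b)\cos^2b+\tfrac\pi2-b-\sin b\cos b,
$$
which equals the stated expression by \eqref{eq:ab}.
\end{proof}

From now on, $h$ is a minimizer, $g=h+\sin$, and $D=\int_0^\pi h'^2$. Since $J(0)=\pi/2$, we have $h\neq0$. Multiples and translates of $h$ are admissible. The corresponding first variations give $\int_0^\pi g'h'=0$ and $\int_0^\pi h'\sin\theta\,d\theta=0$. Hence $J(h)=\frac\pi2-D$. Integration by parts also gives $\int_0^\pi h\sin\theta\,d\theta=-D$ and $\int_0^\pi h\cos\theta\,d\theta=0$. With Lemma \ref{lem:candidate}, we conclude that
\begin{equation}\label{eq:D}
D>\frac1{10}\qquad\text{and}\qquad\int_0^\pi h(\theta)\cos(\theta-\omega)\,d\theta=-D\sin\omega\quad\text{for all }\omega.
\end{equation}

\begin{lemma}\label{lem:structure}
The function $g$ is affine on each gap, and every block is of one of two types.
\begin{enumerate}
\item A {\em corner}: a single point at which $h'$ jumps between two opposite values $\pm v$, with $v>0$. We call $v$ the {\em speed} of the corner.
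\item A {\em flat block}: a closed interval, possibly a point, on which $h'=0$, endpoints included. Modulo $2\pi$, a flat lower block lies in $[0,\pi]$, and a flat upper block lies in $[-\pi,0]$.
\end{enumerate}
Modulo $\pi$, there are exactly three blocks, one or two of them are corners, and
\begin{equation}\label{eq:balance}
\int_{\text{flat blocks}}|\sin\theta|\,d\theta=2\sum_{\text{corners}}v.
\end{equation}
\end{lemma}
\begin{proof}
All perturbations below are extended so as to preserve $h(\theta+\pi)=-h(\theta)$. Small perturbations supported inside a gap preserve admissibility. So $g''=0$ and $h''=\sin\theta$ on each gap.

Let $\zeta$ be smooth and $\pi$-periodic, and define $h_t$ by $h_t(\theta+t\zeta(\theta))=h(\theta)$. For small $t$, this function is admissible, and
$$
J(h_t)=\frac\pi2+\int_0^\pi\Big(\frac{h'^2}{1+t\zeta'}+2h'\cos(\theta+t\zeta)\Big)d\theta.
$$
Differentiation at $t=0$ gives $(h'^2)'=2h'\sin\theta$ in the weak sense. Thus $|h'|$ agrees almost everywhere with a continuous function $v$.

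A contact at which $v>0$ is isolated. Indeed, nearby contacts would be of the same kind, and between two of them we would find a zero of $v$, either in an interval of contacts or, by Rolle's theorem, in a gap. At such a contact, $h'$ jumps between $\pm v$. If it is an upper contact, then $g'$ jumps down by $2v$, so subtracting a small nonnegative bump function from $h$ there decreases $J$. The lower case is symmetric. Removing this contact must therefore destroy admissibility. Hence the contact is a whole block, and there are exactly three blocks modulo $\pi$.

Now consider a lower block on which $v=0$. Each of its extreme points borders a gap, where $h>-m$ and $h''=\sin\theta$. So $\sin\theta\geq0$ at both extreme points. They are less than $\pi$ apart, so the block lies in $[0,\pi]$ modulo $2\pi$. No gap lies between two of its points, because $h'$ would vanish at both ends of that gap and increase strictly along it. So the block is flat. The shift by $\pi$ gives the claim for upper blocks.

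Finally, integration by parts in $\int_0^\pi g'h'=0$ gives $\int h\,dg'=0$ over a period of length $\pi$. A flat block contributes $m\int|\sin\theta|\,d\theta$, and a corner contributes $-2mv$. This proves \eqref{eq:balance}, which excludes three corners. If there were no corner, then all blocks would be points by \eqref{eq:balance}. In that case $g$ would be affine, hence zero, but $h=-\sin$ is not admissible.
\end{proof}

\begin{lemma}\label{lem:twocorners}
There are two corners modulo $\pi$.
\end{lemma}
\begin{proof}
Suppose that there is only one. We may take it to be an upper contact $\theta_0$, with speed $v$. Its neighbors are flat lower blocks $[a_1,b_1]$ and $[b_2,a_2]$. Since $a_2-a_1<\pi$, we may assume that both lie in $[0,\pi]$. On a flat block, $g'=\cos\theta$. Comparing slopes across the three gaps gives
$$
\cos b_1=\cos\theta_0+v,\qquad\cos b_2=\cos\theta_0-v,\qquad\cos a_2=\cos(a_1+\pi).
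$$
Thus $a_2=\pi-a_1$, and \eqref{eq:balance} becomes $\cos a_1=2v$. In particular, $v\leq\frac12$.

Across each of the two gaps next to $\theta_0$, the function $h$ changes by $2m$. The substitution $t=|h'|$ shows that
$$
2m=\int_0^v\frac{t\,dt}{\sqrt{1-(\cos\theta_0\pm(v-t))^2}}
$$
for both choices of sign. This forces $\cos\theta_0=0$, so the square root is at least $\sqrt3/2$. Hence $2m\leq v^2/\sqrt3$ and, by the same substitution, each of these gaps contributes at most $2v^3/(3\sqrt3)$ to $D$. The third gap is $(-a_1,a_1)$ modulo $\pi$. There $h$ is monotone and $|h'|\leq1-2v$, so it contributes at most $2m(1-2v)$. Altogether,
$$
D\leq\frac1{\sqrt3}\Big(v^2-\frac23v^3\Big)\leq\frac1{6\sqrt3}<\frac1{10},
$$
which contradicts \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(3)]
We show that $h=h_*$. By Lemmas \ref{lem:structure} and \ref{lem:twocorners}, there are four consecutive blocks of the following form, with $b_1,b_2\in[0,\pi]$ and $\ell>0$: a flat upper block $[b_2-\pi,-b_1]$, a lower corner at $\omega-\ell$, an upper corner at $\omega+\ell$, and a flat lower block $[b_2,\pi-b_1]$. Replacing $h(\theta)$ by $-h(-\theta)$ if necessary, we assume that $\omega\geq0$.

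Let $p_1=\cos b_1$, $p_0$, and $p_2=\cos b_2$ be the slopes of $g$ on the three gaps, from left to right. The corners have speeds $(p_0-p_1)/2$ and $(p_0-p_2)/2$, and
$$
p_1+p_0=2\cos(\omega-\ell),\qquad p_0+p_2=2\cos(\omega+\ell).
$$
Equation \eqref{eq:balance} gives $p_0=p_1+p_2$. So the speeds are $p_2/2$ and $p_1/2$, which shows that $b_1,b_2<\pi/2$. Solving the three linear equations, we find
\begin{equation}\label{eq:slopes}
p_1=\tfrac23\cos\omega\cos\ell+2\sin\omega\sin\ell,\qquad p_2=\tfrac23\cos\omega\cos\ell-2\sin\omega\sin\ell.
\end{equation}

We first show that the middle gap is short. Let $\theta_2=\omega+\ell$, so that $0<\theta_2<b_2<\pi/2$, and let $L=b_2-\theta_2$. If $L\leq2\ell$, then
$$
h(\theta_2-L)-h(\theta_2+L)=-(p_0+p_2)L+2\cos\theta_2\sin L=2\cos\theta_2\,(\sin L-L)<0.
$$
This is impossible, because $h(\theta_2+L)=-m$. So $\omega+3\ell<b_2<\pi/2$, and therefore $\cos(\omega+3\ell)>p_2$. With $\sigma=\sin\ell$, this inequality reads
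$$
\cos\omega\cos\ell\,\big(\tfrac13-4\sigma^2\big)>\sigma\sin\omega\,(1-4\sigma^2).
$$
The right side is nonnegative, since $\ell<\pi/6$. Thus $\sigma^2<\frac1{12}$ and, in particular, $\ell<0.3$.

Next, we show that $\omega=0$. Let $k(t)=h(\omega+t)+h(\omega-t)$, so that $k(\ell)=0$. We claim that
\begin{equation}\label{eq:k}
k(t)\geq-\tfrac1{10}\sin\omega\qquad\text{for }0\leq t\leq\pi/2.
\end{equation}
On $(0,\ell)$, we have $k'(t)=2\sin\omega\sin t$. So $k\geq-2(1-\cos\ell)\sin\omega$ there, and $2(1-\cos\ell)<0.09$. For $\ell\leq t\leq\pi/2$, we have
$$
h(\omega-t)=-m+\int_\ell^t(\cos(\omega-\tau)-p_1)_+\,d\tau,\qquad h(\omega+t)\geq m-\int_\ell^t(\cos(\omega+\tau)-p_2)_+\,d\tau.
$$
The first formula holds because $\cos(\omega-\ell)>p_1$ and the flat upper block contains $[-\pi/2,-b_1]$. The second is an equality up to $\omega+t=b_2$, and after that point its right side equals $-m$. By \eqref{eq:slopes}, the second expression in parentheses exceeds the first by $2\sin\omega\,(2\sigma-\sin\tau)$. Therefore,
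$$
k(t)\geq-2\sin\omega\int_\ell^{\pi/2}(2\sigma-\sin\tau)_+\,d\tau=-2\sin\omega\int_\sigma^{2\sigma}\frac{2\sigma-x}{\sqrt{1-x^2}}\,dx\geq-\Big(\sigma^2+\frac{11}6\sigma^4\Big)\sin\omega.
$$
In the last step, we used $(1-x^2)^{-1/2}\leq1+x^2$ for $x^2\leq\frac13$. Since $\frac1{12}+\frac{11}{864}<\frac1{10}$, this proves \eqref{eq:k}. The integrand in \eqref{eq:D} is $\pi$-periodic, so
$$
D\sin\omega=-\int_0^{\pi/2}k(t)\cos t\,dt\leq\tfrac1{10}\sin\omega.
$$
Because $D>\frac1{10}$, it follows that $\omega=0$.

Now \eqref{eq:slopes} gives $\cos b_1=\cos b_2=\frac23\cos\ell$ and $p_0=2\cos b_2$. The conditions $h(-\ell)=h(b_2)=-h(\ell)$ give $h(0)=0$ and $\sin\ell+\sin b_2=(3\ell+b_2)\cos b_2$. By the uniqueness in Lemma \ref{lem:candidate}, $(\ell,b_2)=(a,b)$ and $h=h_*$. Hence $c_2=\frac\pi2J(h_*)$.
\end{proof}

\section{Examples}\label{sec:examples}
Our first example proves Theorem \ref{thm:example}. It places a small part of the mass very close to a hyperplane. Moving a point across this hyperplane then changes the mass of a few halfspaces through the point much faster than that of all the others. The sample median overcorrects on these few halfspaces in exchange for a slight gain on the rest.

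\begin{example}[Proof of Theorem \ref{thm:example}]\label{ex:mixture}
Fix $0<\delta<\frac14$ with $2(1-3\delta)^{-2}<2+\gamma$. For $0<\tau<1$, let
$$
P=(1-\delta)\,N(0,I)+\delta\,N\big(0,\operatorname{diag}(\tau^2,1,\ldots,1)\big).
$$
Let $\Phi$ be the standard normal cdf and $\sigma(u)=(1-u_1^2+\tau^2u_1^2)^{1/2}$. Then
$$
F_u(t)=(1-\delta)\Phi(t)+\delta\,\Phi(t/\sigma(u)).
$$
Since $\sigma\geq\tau$ is smooth and $x\Phi'(x)$ is bounded, both Lipschitz conditions of \cite{BF} hold. The decay condition holds because $|X|$ is stochastically smaller than the length of a standard normal vector. Moreover, $X$ is regular, with $\rho(u)=(2\pi)^{-1/2}(1-\delta+\delta/\sigma(u))$.

Let $f=2s_{e_1}$, so that $\frac12\|f\|^2=2$. By Equation \eqref{eq:sheppard}, applied to each normal component after a linear change of variables, $g=Tf$ is given by
$$
g(u)=\frac2\pi\Big((1-\delta)\arcsin u_1+\delta\arcsin\frac{\tau u_1}{\sigma(u)}\Big).
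$$
Let $k(u)=u_1\rho(u)/\rho(e_1)$. Both $g$ and $k$ are odd functions of $y=u_1$. On $[0,1]$, they take values in $[0,1]$, vanish only at $0$, and equal $1$ at $y=1$. With $y_0=\cos(\pi\delta/2)$, we have $g\geq(1-\delta)^2$ on $[y_0,1]$. As $\tau\to0$, $\rho(e_1)$ tends to infinity, while $\rho$ stays bounded for $0\leq y\leq y_0$. So we can fix $\tau$ such that $k\leq\delta^2/2$ on $[0,y_0]$.

Let $z\in Z(g)$ and $m=m(g)$. The set $Z(g)$ is convex and invariant under changing the signs of all coordinates but the first, so $z_1e_1\in Z(g)$. Put $\lambda=\rho(e_1)z_1$. Then $|z|_\rho\geq\lambda$, and $\lambda$ minimizes $\max_{[0,1]}|g-\lambda k|$, with minimum $m\leq1$. Evaluation at $y=1$ gives $0\leq\lambda\leq2$. Evaluation at $y_0$ then gives
$$
m\geq(1-\delta)^2-\delta^2=1-2\delta.
$$
There is a point $y_*\in(0,1]$ at which $g-\lambda k=-m$, since otherwise a slightly larger $\lambda$ would do better. At this point, $2k(y_*)\geq m>\delta^2$, so $y_*>y_0$. Therefore,
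$$
|z|_\rho\geq\lambda\geq\lambda k(y_*)=g(y_*)+m\geq2(1-2\delta).
$$
Proposition \ref{prop:transfer}(3), applied to $f/(1-3\delta)$ with $\alpha=1$ and $\beta=2$, proves Theorem \ref{thm:example}.
\end{example}

The distribution in Example \ref{ex:mixture} is within $\delta$ of the standard normal distribution in total variation. Thus an arbitrarily small smooth and symmetric contamination can remove almost all of the gain in Theorem \ref{thm:main}.

\begin{example}
Let $X$ be standard normal in $\R^d$, with $d\geq2$. Then $B_n=\Phi(|\hat\mu_n|)-\frac12$, so Theorem \ref{thm:main} gives
$$
\pr(|\hat\mu_n|>r)=\exp\Big(-\Big(\frac{c_d}\pi+o(1)\Big)\frac{nr^2}2\Big)\qquad\text{as }r\to0\text{ and }nr^2\to\infty.
$$
The sample mean satisfies the same formula with $1$ in place of $c_d/\pi$. So $c_d/\pi$ is the local efficiency of the halfspace median in the sense of Bahadur \cite{Bahadur}. The bound \eqref{eq:BF} only guarantees an efficiency of $1/(2\pi)=0.159\ldots$. The true value in the plane is $0.7348\ldots$, compared with $2/\pi=0.6366\ldots$ for the median on the line. In every dimension, it lies between $0.46$ and $0.86$. In particular, it does not approach $1$ as the dimension grows.
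\end{example}

\section{Conclusion}\label{sec:conclusion}
For small errors in dimension $d\geq2$, the exponents that \cite{BF} gives for the halfspace median are the best possible under the Lipschitz and decay conditions of that paper. For its elliptically symmetric examples, the exponent of the maximal depth improves by a factor of exactly nine. The exponent of the median improves by a factor of $4.617\ldots$ in the plane, and by a factor between $2.94$ and $5.36$ in higher dimensions.

Three questions remain. The first is the value of the minimum \eqref{eq:cd} for $d\geq3$. The second is the size of the subexponential factors, which our method does not control. The third is the exact rate for a fixed $\eps$ that is not small.

\begin{thebibliography}{99}
\bibitem{Bahadur} R.~R. Bahadur. On the asymptotic efficiency of tests and estimates. {\em Sankhy\=a}, 22:229--252, 1960.
\bibitem{BH} Z.-D. Bai and X.~He. Asymptotic distributions of the maximal depth estimators for regression and multivariate location. {\em Ann. Statist.}, 27:1616--1637, 1999.
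\bibitem{BF} M.~A. Burr and R.~Fabrizio. Error probabilities for halfspace depth. arXiv:1605.04323, 2016.
\bibitem{CGR} M.~Chen, C.~Gao, and Z.~Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. {\em Ann. Statist.}, 46:1932--1960, 2018.
\bibitem{Cheney} E.~W. Cheney. {\em Introduction to Approximation Theory}. McGraw-Hill, 1966.
\bibitem{DGS} P.~Delsarte, J.~M. Goethals, and J.~J. Seidel. Spherical codes and designs. {\em Geom. Dedicata}, 6:363--388, 1977.
\bibitem{DG} D.~L. Donoho and M.~Gasko. Breakdown properties of location estimates based on halfspace depth and projected outlyingness. {\em Ann. Statist.}, 20:1803--1827, 1992.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. {\em J. ACM}, 42:1115--1145, 1995.
\bibitem{Hodges} J.~L. Hodges. A bivariate sign test. {\em Ann. Math. Statist.}, 26:523--527, 1955.
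\bibitem{Masse} J.-C. Mass\'e. Asymptotics for the Tukey median. {\em J. Multivariate Anal.}, 81:286--300, 2002.
\bibitem{MS} S.~Minsker and Y.~Shen. Improved performance guarantees for Tukey's median. arXiv:2410.00219, 2024.
\bibitem{MY} S.~Minsker and S.~Yao. Deviation inequalities for U-processes of growing order, with applications to half-space depth. arXiv:2608.12056, 2026.
\bibitem{Nolan} D.~Nolan. On min-max majority and deepest points. {\em Statist. Probab. Lett.}, 43:325--333, 1999.
\bibitem{Rubin} B.~Rubin. Inversion and characterization of the hemispherical transform. {\em J. Anal. Math.}, 77:105--128, 1999.
\bibitem{Talagrand} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. {\em Ann. Probab.}, 22:28--76, 1994.
\bibitem{Tukey} J.~W. Tukey. Mathematics and the picturing of data. In {\em Proceedings of the International Congress of Mathematicians (Vancouver, 1974)}, volume~2, pages 523--531, 1975.
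\bibitem{Wu} L.~Wu. Large deviations, moderate deviations and LIL for empirical processes. {\em Ann. Probab.}, 22:17--27, 1994.
\bibitem{Yudin} V.~A. Yudin. The minimum of potential energy of a system of point charges. {\em Discrete Math. Appl.}, 3:75--81, 1993.
\end{thebibliography}

\end{document}
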